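# ON THE CAUCHY FRACTIONS AND NULL-SPACE BASES OF DENNIS, EL-ALEM, AND MACIEL'S CLASS OF TRUST-REGION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

The convergence theory of Dennis, El-Alem, and Maciel's algorithms assumes fixed fractions of Cauchy decrease and uniformly well-conditioned null-space bases. We ask how much of this uniformity is needed when the other assumptions, including regularity of the constraints, are kept. Convergence means that the first-order residual has lower limit zero.

With the normal fraction fixed, we give a necessary and sufficient condition for all runs to converge. It applies to arbitrary sequences of condition numbers and of positive tangential fractions bounded away from one. It is stronger than Zoutendijk's condition, and it can fail when ill-conditioned bases are arbitrarily rare. If both fractions are fixed and a well-conditioned basis is used at bounded intervals, the critical growth of the condition number is $k^{3/2}$. For monotone sequences we also let the normal fraction vanish, and we obtain a criterion that is sharp up to constant factors in the fractions.

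KEY WORDS: Equality constraints, trust region, Cauchy decrease, null-space basis, Zoutendijk condition

## 1 INTRODUCTION

Composite-step trust-region algorithms are a standard tool for the problem

$$\text{(EQ)} \equiv \begin{cases} \textit{minimize} & f(x) \\ \textit{subject to} & C(x)=0, \end{cases}$$

where $f:\Re^n\to\Re$, $C:\Re^n\to\Re^m$, and $m<n$. One component of each trial step reduces the linearized infeasibility. The other lies in the null space of $\nabla C^T$ and reduces a model of the Lagrangian $\ell(x,\lambda)=f(x)+\lambda^TC(x)$. This construction is due to Byrd and Omojokun; see Omojokun (1989)[11].

Dennis, El-Alem, and Maciel (1997)[2] allowed the components to be non-orthogonal and the null-space basis to be non-orthonormal. El-Alem (1997)[5] described their class, the DEM class, by eight assumptions. He proved that the infeasibility tends to zero and that the reduced gradient does so along a subsequence. Three of the assumptions demand a uniform quality of the steps: each component attains a fixed fraction of its Cauchy decrease, and the bases are uniformly well conditioned.

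These demands persist in the extensions to irregular constraints by El-Alem (1999)[6], to bounds by Dennis, Heinkenschloss, and Vicente (1998)[3], and to inexact linear algebra by Heinkenschloss and Vicente (2001)[9]. The recent analyses of Sun and Nocedal (2024)[14], Dimou and O'Neill (2026)[4], and Felice, Shashaani, and Roberts (2026)[7] use fixed fractions together with orthonormal bases or orthogonal projectors. The method of Gould and Toint (2010)[8] may omit a component, but it does so under tests on the current residuals and it has no penalty parameter.

Without constraints, uniformity is known to be unnecessary. Zoutendijk (1970)[16] showed that a line-search method converges if the angles $\vartheta_k$ between its directions and the negative gradient satisfy $\sum\cos^2\vartheta_k=\infty$. In particular, infinitely many good steps suffice, which is the spacer-step principle of Zangwill (1969)[15]. For trust-region methods, Powell (1984)[13] and Leconte and Orban (2023)[10] treat the related question of growing model Hessians. We ask what replaces Zoutendijk's condition in the DEM class. We know of no earlier answer.

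Let $\nu_k$ and $\sigma_k$ be the normal and tangential Cauchy fractions at iteration $k$. Let $\kappa_k$ bound the condition number of the basis, and put $\tau_k=\sigma_k/\kappa_k$. Keeping the remaining assumptions of [5], we prove the following.

* Suppose that $\inf\nu_k>0$. All runs converge if
$$\sum_k\min\{r_k\tau_k^4,\ \tau_k^{4/3}r_k^{-1/3}\}=\infty$$
for every sequence with $r_{-1}=1$ and $r_{k-1}\le r_k\le\max\{r_{k-1},\tau_k^{-2}\}$. When $\sup\sigma_k<1$, this condition is also necessary. No monotonicity of $\{\tau_k\}$ is assumed.
* For fixed fractions, the critical growth of $\kappa_k$ is therefore $k^{1/4}$. It becomes $k^{3/2}$ if an orthonormal basis is used at bounded intervals. The spacer-step principle is false for the class.
* If $\{\nu_k\}$ and $\{\tau_k\}$ are nonincreasing, all runs converge when $\sum\nu_k^2\tau_k^4=\infty$. This condition is necessary once the two sequences are scaled to lie below explicit constants.

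Section 2 describes the algorithms and Section 3 lists the problem assumptions. Sufficiency is proved in Section 4 and necessity in Section 5. Section 6 gives closed forms of the condition, a failure from an open set of starting points, and a change of merit function that restores Zoutendijk's condition. Section 7 concludes.

A subscript $k$ on a function denotes its value at the $k$th iterate, and norms are Euclidean. We write $c_k=\|C_k\|$, we let $g_k$ be the orthogonal projection of $\nabla f_k$ on the null space of $\nabla C_k^T$, and we put $\chi_k=\|g_k\|+c_k$. This residual does not depend on the basis.

## 2 THE CLASS OF ALGORITHMS

### 2.1 Description of the class

The parameters are $\zeta,\eta,\alpha\in(0,1)$, $\beta_o>0$, and $0<\delta_{\min}\le\delta_{\max}$. Iteration $k$ uses a basis matrix $W_k$ for the null space of $\nabla C_k^T$ and the model $q_k(s)=\ell_k+\nabla_x\ell_k^Ts+\frac12s^TH_ks$, with $H_k$ symmetric. It consists of one or more trials.

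A trial with radius $\delta$ computes $s=s^n+s^t$ with $\|s^n\|\le\zeta\delta$, $\nabla C_k^Ts^t=0$, and $\|s\|\le\delta$, such that

$$c_k^2-\|C_k+\nabla C_k^Ts^n\|^2\ge\nu_k\,[c_k^2-\|C_k+\nabla C_k^Ts^{ncp}\|^2],\tag{1}$$

$$q_k(s^n)-q_k(s)\ge\sigma_k\,[q_k(s^n)-q_k(s^n+s^{tcp})].\tag{2}$$

The Cauchy step $s^{ncp}$ minimizes the linearized infeasibility along $-\nabla C_kC_k$ subject to $\|s^{ncp}\|\le\zeta\delta$. The Cauchy step $s^{tcp}$ minimizes $q_k(s^n+\cdot)$ along $-W_kW_k^T\nabla q_k(s^n)$ subject to $\|s^n+s^{tcp}\|\le\delta$.

A multiplier estimate $\lambda_+$ is then chosen. The merit function is $\Phi(x,\lambda;\rho)=\ell(x,\lambda)+\rho\|C(x)\|^2$. Define

$$T=q_k(0)-q_k(s)-(\lambda_+-\lambda_k)^T(C_k+\nabla C_k^Ts),\qquad V=c_k^2-\|C_k+\nabla C_k^Ts\|^2,$$

$$Pred=T+\rho V,\qquad Ared=\Phi(x_k,\lambda_k;\rho)-\Phi(x_k+s,\lambda_+;\rho).$$

The penalty parameter $\rho$ keeps its incoming value unless $T<-\rho V/2$. In that case it is raised to

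$$\rho=-2T/V+\beta_o.\tag{3}$$

After this update,

$$Pred\ge\rho V/2.\tag{4}$$

The incoming value may be either $\rho_{k-1}$ or the value left by the preceding trial. All our results hold under both conventions. We write $s_k$, $\rho_k$, $Pred_k$, and $Ared_k$ for the quantities of the accepted trial.

### 2.2 Summary of the class

**Algorithm 2.1.**

**step 0.** Choose $x_0$, $\lambda_0$, and $\delta\in[\delta_{\min},\delta_{\max}]$. Put $\rho_{-1}=1$ and $k=0$.

**step 1.** Stop if $\chi_k=0$. Otherwise choose $W_k$ and $H_k$.

**step 2.** Compute $s$ and $\lambda_+$, and update $\rho$.

**step 3.** If $Ared<\eta\,Pred$, reject the trial, put $\delta=\alpha\|s\|$, and return to step 2.

**step 4.** Put $x_{k+1}=x_k+s$ and $\lambda_{k+1}=\lambda_+$. Choose a new radius in $[\max\{\delta,\delta_{\min}\},\delta_{\max}]$, increase $k$ by one, and return to step 1.

We say that a run *converges* if it stops or if $\liminf\chi_k=0$.

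### 2.3 Characterization of the enlarged class

We number the assumptions as in [5], and a prime marks a relaxed assumption.

(A1′) Every trial satisfies (1), where $\nu_k\in(0,1]$.

(A2′) Every trial satisfies (2), where $\sigma_k\in(0,1]$.

(A3) There is a constant $K_1$ such that every trial satisfies $\|s^n\|\le K_1c_k$.

(A4′) The condition number of $W_k$ is at most $\kappa_k$.

(A5) The multiplier estimates of all trials are uniformly bounded.

(A6) The sequence $\{H_k\}$ is bounded.

The last two assumptions of [5] concern the merit function and the penalty update, and they are built into Algorithm 2.1. In the original class, $\nu_k$, $\sigma_k$, and $\kappa_k$ are constant.

Recall that $\tau_k=\sigma_k/\kappa_k\le1$, and define

$$D(\tau,r)=\min\{r\tau^4,\ \tau^{4/3}r^{-1/3}\}=\tau^2\min\{r\tau^2,\ (r\tau^2)^{-1/3}\}.$$

Then $D(\tau,r)\le\tau^2$, and $D$ increases with $\tau$. Changing either argument by a bounded factor changes $D$ by a bounded factor. Call $\{r_k\}$ *admissible* if

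$$r_{-1}=1,\qquad r_{k-1}\le r_k\le\max\{r_{k-1},\tau_k^{-2}\}\quad(k\ge0).$$

Our replacement for Zoutendijk's condition is

**(Z)** $\ \sum_kD(\tau_k,r_k)=\infty$ for every admissible sequence $\{r_k\}$.

## 3 PROBLEM ASSUMPTIONS

Let $\Omega$ be a convex set containing the iterates and the trial points.

(P1) $f$ and $C$ are twice continuously differentiable on $\Omega$.

(P2) The smallest singular values of the matrices $\nabla C_k$ are bounded away from zero.

(P3) $f$, $C$, and their first and second derivatives are bounded on $\Omega$.

These follow from the problem assumptions of [5]. They imply that $\{\chi_k\}$ and $\{\ell_k\}$ are bounded.

We write $a\lesssim b$, or $b\gtrsim a$, if $a\le Kb$ for a constant $K$ independent of the iteration and the trial. Where $\inf\nu_k>0$ is assumed, $K$ may depend on this infimum.

## 4 GLOBAL CONVERGENCE

We first estimate a single trial and then a single iteration. Summing these estimates gives feasibility and the two sufficient conditions.

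### 4.1 Technical Lemmas

**Lemma 4.1.** *Assume (P1)-(P3). There is a constant $K_2\ge1$ such that, for every trial of iteration $k$ and every $\gamma\in(0,\tau_k\chi_k]$,*

$$V\gtrsim\nu_kc_k\min\{c_k,\delta\},\tag{5}$$

$$T\ge K_2^{-1}\gamma\min\{\gamma,\delta\}-K_2c_k.\tag{6}$$

*If the trial is rejected, then $z=\|s\|$ is positive and*

$$Pred\lesssim z^2+\rho c_kz^2+\rho z^4.\tag{7}$$

*Proof.* Suppose that a quadratic on $[0,L]$ has initial slope $-a<0$ and second derivative at most $b>0$. Its minimum lies at least $\frac12a\min\{a/b,L\}$ below its initial value; see Powell (1975)[12]. Since $\|\nabla C_kC_k\|\gtrsim c_k$, this estimate and (1) give (5).

Let $\hat g$ be the projection of $\nabla q_k(s^n)$ on the null space. By (A3) and (A6), $\|\hat g\|\ge\chi_k-Kc_k$. If $\hat g\ne0$, the slope along the unit tangential Cauchy direction has modulus

$$\frac{\|W_k^T\hat g\|^2}{\|W_kW_k^T\hat g\|}\ge\frac{\|W_k^T\hat g\|}{\|W_k\|}\ge\frac{\|\hat g\|}{\kappa_k}.$$

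The ray stays in the trust region for a length of at least $(1-\zeta)\delta$. Hence $q_k(s^n)-q_k(s)\gtrsim\phi(\tau_k\|\hat g\|)$, where $\phi(t)=t\min\{t,\delta\}$, and this also holds if $\hat g=0$. The function $\phi$ is increasing, and it is Lipschitz on bounded sets uniformly in $\delta$. Moreover $\tau_k\|\hat g\|\ge\gamma-Kc_k$. The remaining terms of $T$ are $O(c_k)$, by (A3), (A5), and $\|C_k+\nabla C_k^Ts\|\le c_k$. This proves (6).

Now $Pred>0$, by (4) and (5) if $c_k>0$ and by (6) if $c_k=0$. Put $E=C(x_k+s)-C_k-\nabla C_k^Ts$, so that $\|E\|\lesssim z^2$. Then

$$\begin{aligned}Ared-Pred={}&f_k+\nabla f_k^Ts+\tfrac12s^TH_ks-f(x_k+s)-\lambda_+^TE\\&+\rho\,[\|C_k+\nabla C_k^Ts\|^2-\|C_k+\nabla C_k^Ts+E\|^2].\end{aligned}$$

The modulus of this expression is $\lesssim z^2+\rho c_kz^2+\rho z^4$. For a rejected trial it exceeds $(1-\eta)Pred$. □

**Lemma 4.2.** *Assume (P1)-(P3) and $c_k>0$. Put $h=\min\{c_k,\nu_k,\nu_k\rho_{k-1}c_k\}$. Every trial of iteration $k$ satisfies $\delta\gtrsim h$ and $V\gtrsim\nu_kc_kh$. If $\rho_k>\rho_{k-1}$, then $\rho_k\lesssim1/(\nu_kh)$.*

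*Proof.* The first radius is at least $\delta_{\min}\gtrsim h$. If a rejected trial has $z<c_k$, then (4), (5), and (7) give $\rho\nu_kc_kz\lesssim z^2(1+\rho c_k)$. So $z\gtrsim\nu_k\min\{1,\rho c_k\}\ge h$. If $z\ge c_k$, then $z\ge h$ directly. Thus every radius is $\gtrsim h$, and (5) gives the bound on $V$. The last claim follows from (3), because $-T\le K_2c_k$. □

If $\inf\nu_k>0$, then $h\gtrsim c_k$, and the lemma gives

$$V\gtrsim c_k^2\ \text{ at every trial},\qquad\rho_kc_k\lesssim1\ \text{ whenever }\rho_k>\rho_{k-1}.\tag{8}$$

This special case comes from Lemma 4.9 and inequality (12) of El-Alem (1997)[5].

### 4.2 Intermediate Results

The next lemma determines how small the infeasibility must be for the tangential decrease to control a whole iteration.

**Lemma 4.3.** *Assume (P1)-(P3). Let $0<\gamma\le\tau_k\chi_k$ and put*

$$\Delta=\min\{\gamma,\rho_{k-1}^{-1/2}\},\qquad\Delta'=\min\{\gamma,(\gamma/\rho_{k-1})^{1/3}\}.$$

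*The following hold for a constant $\omega\in(0,1]$ independent of $k$ and $\gamma$.*

*(a) If $c_k\le\omega\gamma\Delta$, then $\rho_k=\rho_{k-1}$ and $Pred_k\gtrsim\gamma\Delta$.*

*(b) If $\inf\nu_k>0$ and $c_k\le\omega\gamma^2$, then $\rho_k=\rho_{k-1}$ and $Pred_k\gtrsim\gamma\Delta'$.*

*Proof.* Write $c=c_k$ and $\rho=\rho_{k-1}$. The constants below do not depend on $\omega$.

Call a trial *safe* if $\gamma\min\{\gamma,\delta\}\ge2K_2^2c$. By (6), a safe trial has $T\ge\gamma\min\{\gamma,\delta\}/(2K_2)$, so it does not raise the penalty parameter. If all trials so far are safe and the latest one is rejected, then (7) gives

$$\gamma\min\{\gamma,z\}+\rho V\lesssim z^2+\rho cz^2+\rho z^4.\tag{9}$$

(a) From (9), $z\gtrsim\min\{\gamma,\ \gamma/(\rho c),\ (\gamma/\rho)^{1/3}\}$. Since $c\le\gamma\rho^{-1/2}$, each of the three terms is at least $\Delta$. The first radius is also $\gtrsim\Delta$. Hence every trial whose predecessors are safe has $\min\{\gamma,\delta\}\ge\Delta/K$. It is therefore safe itself if $\omega\le1/(2KK_2^2)$. By induction all trials are safe.

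(b) Use $V\gtrsim c^2$ in (9), and absorb the term $\rho cz^2$ by Young's inequality. This gives

$$\gamma\min\{\gamma,z\}+\rho c^2\lesssim\max\{z^2,\rho z^4\}.$$

If the maximum is $z^2$, then $z\gtrsim\gamma$. Otherwise $z\gtrsim\sqrt c$ and $z\gtrsim\Delta'$. Since $\delta_{\min}\gtrsim\gamma\ge\max\{\sqrt c,\Delta'\}$, every trial whose predecessors are safe has

$$\min\{\gamma,\delta\}\ge\max\{\sqrt c,\Delta'\}/K.$$

It is safe itself if $\sqrt\omega\le1/(2KK_2^2)$. Again all trials are safe.

In both cases the radii have a positive lower bound, while each rejection multiplies the radius by at most $\alpha$. So some trial is accepted, and the bound on $Pred_k$ follows from $Pred\ge T$. □

Lemma 4.2, for $c_k>0$, and Lemma 4.3(a), for $c_k=0$, show that every iteration ends after finitely many trials.

### 4.3 Convergence to the Feasible Set

When the normal fraction is bounded below, feasibility needs no condition on $\{\tau_k\}$.

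**Theorem 4.4.** *Assume (P1)-(P3) and $\inf\nu_k>0$. Every infinite run satisfies $\sum Pred_k<\infty$ and $\sum\rho_kc_k^2<\infty$. In particular, $c_k\to0$.*

*Proof.* By (8),

$$\sum_k(\rho_k-\rho_{k-1})c_k^2\lesssim\sum_k\frac{\rho_k-\rho_{k-1}}{\rho_k^2}\le\sum_k\Big(\frac1{\rho_{k-1}}-\frac1{\rho_k}\Big)\le1.$$

Telescoping gives

$$\sum_{k\le j}Ared_k\le\Phi(x_0,\lambda_0;1)-\ell_{j+1}+\sum_{k\le j}(\rho_k-\rho_{k-1})c_k^2,$$

which is bounded in $j$. Finally, $Ared_k\ge\eta Pred_k\gtrsim\rho_kc_k^2$ by (4) and (8). □

### 4.4 Main Results

**Theorem 4.5.** *Assume (P1)-(P3) and $\inf\nu_k>0$, and put $\gamma_k=\tau_k\chi_k$. For every infinite run there is a constant $K\ge1$ such that*

$$\sum_kD(\gamma_k,\rho_k)<\infty,\qquad\rho_k\le\max\{\rho_{k-1},K\gamma_k^{-2}\}.\tag{10}$$

*Consequently, every run converges if (Z) holds.*

*Proof.* If $c_k\le\omega\gamma_k^2$, Lemma 4.3(b) gives $\rho_k=\rho_{k-1}$ and

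$$Pred_k\gtrsim\min\{\gamma_k^2,\gamma_k^{4/3}\rho_k^{-1/3}\}\ge D(\gamma_k,\rho_k).$$

If $c_k>\omega\gamma_k^2$, then (4) and (8) give $Pred_k\gtrsim\rho_k\gamma_k^4\ge D(\gamma_k,\rho_k)$. They also give $\rho_k\lesssim\gamma_k^{-2}$ whenever $\rho_k>\rho_{k-1}$. Theorem 4.4 now yields (10).

Suppose that the run does not converge. Then $\chi_k\ge\varepsilon$ for all $k$ and some $\varepsilon\in(0,1]$. Put $M=K/\varepsilon^2$ and $r_k=\max\{1,\rho_k/M\}$. By (10), this sequence is admissible. Since $r_k\le\rho_k\le Mr_k$ and $\gamma_k\ge\varepsilon\tau_k$, we obtain $\sum D(\tau_k,r_k)<\infty$. So (Z) fails. □

If $\nu_k\to0$, then (8) is no longer available to control the increases of the penalty parameter. We instead divide the merit function by $\rho$, as El-Alem (1997)[5] and Byrd, Gilbert, and Nocedal (2000)[1] do, and then take its square root.

**Theorem 4.6.** *Assume (P1)-(P3). If $\{\nu_k\}$ and $\{\tau_k\}$ are nonincreasing and $\sum\nu_k^2\tau_k^4=\infty$, then every run converges.*

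*Proof.* Suppose that $\chi_k\ge\varepsilon$ for all $k$, with $0<\varepsilon\le1$. Put $\gamma_k=\varepsilon\tau_k$ and $\Delta_k=\min\{\gamma_k,\rho_{k-1}^{-1/2}\}$. Let $\mathcal I$ be the set of iterations with $c_k>\omega\gamma_k\Delta_k$. By Lemma 4.3(a), the penalty parameter rises only in $\mathcal I$.

For $k\in\mathcal I$ we have $\rho_{k-1}c_k\ge\rho_{k-1}^{1/2}c_k\gtrsim\gamma_k^2$. So the quantity $h_k$ of Lemma 4.2 satisfies

$$h_k\gtrsim\min\{\nu_k\gamma_k^2,\ \gamma_k\rho_{k-1}^{-1/2}\}.$$

Put $Q_k=(\nu_k\gamma_k)^{-2}$. By Lemma 4.2, any increase gives $\rho_k\le K\max\{Q_k,\sqrt{\rho_{k-1}Q_k}\}$, with $K\ge1$. Since $\{Q_k\}$ is nondecreasing, induction yields $\rho_k\le K^2Q_k$ for all $k$. Hence

$$\rho_k^{-1/2}\gtrsim\nu_k\gamma_k,\qquad\Delta_k\gtrsim\nu_k\gamma_k,\qquad h_k\gtrsim\nu_k\gamma_k^2\quad(k\in\mathcal I),\tag{11}$$

where the first two bounds hold for all $k$.

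Let $\ell_*=\inf\ell_k$ and define

$$\Psi_k=\frac{\ell_k-\ell_*}{\rho_{k-1}}+c_k^2,\qquad\Psi_k'=\frac{\ell_k-\ell_*}{\rho_k}+c_k^2.$$

Then $\Psi_k\ge\Psi_k'=\Psi_{k+1}+Ared_k/\rho_k$. Therefore

$$\sqrt{\Psi_k}-\sqrt{\Psi_{k+1}}\ge\frac{Ared_k}{2\rho_k\sqrt{\Psi_k'}}\gtrsim\frac{Pred_k}{\rho_k(\rho_k^{-1/2}+c_k)}=:\pi_k,$$

and so $\sum\pi_k<\infty$.

If $k\notin\mathcal I$, then $c_k\le\rho_k^{-1/2}$. Lemma 4.3(a) and (11) give $\pi_k\gtrsim\gamma_k\Delta_k\rho_k^{-1/2}\gtrsim\nu_k^2\gamma_k^3$. If $k\in\mathcal I$, then (4), Lemma 4.2, and (11) give

$$\pi_k\gtrsim\nu_kh_k\min\{1,\rho_k^{1/2}c_k\}\gtrsim\nu_k^2\gamma_k^4.$$

Thus $\sum\nu_k^2\tau_k^4<\infty$, which is a contradiction. □

## 5 NECESSITY OF THE CONDITIONS

Throughout this section, the parameters of Algorithm 2.1 are arbitrary and fixed.

### 5.1 A Test Problem

Write $x=(\xi_1,\ldots,\xi_4)$, let $e_1,\ldots,e_4$ be the coordinate vectors, and take

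$$f(x)=\xi_1+\xi_2^2,\qquad C(x)=\xi_4+\xi_3^2.\tag{12}$$

Assumptions (P1)-(P3) hold for every bounded run, with $\Omega$ a large ball. We use zero multipliers and $H_k=0$. All iterates will satisfy $\xi_2=0$, $|\xi_3|\le\frac12$, and $C=c\ge0$. At such points $g_k=e_1$, and zero is the least-squares multiplier.

Put $t=e_3-2\xi_3e_4$. With $\kappa=\kappa_k$, let the columns of $W_k$ be

$$\frac{\kappa e_1+e_2}{\sqrt{1+\kappa^2}},\qquad\frac{\kappa(e_1-\kappa e_2)}{\sqrt{1+\kappa^2}},\qquad\frac t{\|t\|}.$$

The singular values of $W_k$ are $1,\kappa,1$. The cosine of the angle between $W_kW_k^Te_1$ and $e_1$ is $2\kappa/(1+\kappa^2)$.

Our steps have the form

$$s^n=pe_1-ye_4,\qquad s=-Te_1+ve_2+wt-ye_4,\qquad0\le y\le c.$$

The coefficient $T$ agrees with the quantity $T$ of Section 2.1. Direct calculation gives

$$V=c^2-(c-y)^2,\quad c_+:=C(x+s)=c-y+w^2,\quad Ared=T-v^2+\rho(c^2-c_+^2).\tag{13}$$

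Also $\|s\|\le|T|+|v|+2|w|+y$. The tangential decrease is $p+T$, and $\|s^{tcp}\|\le\delta+\|s^n\|$. So (2) holds whenever

$$p+T\ge\min\{\sigma_k,2\tau_k\}(\delta+\|s^n\|).\tag{14}$$

We start at $x_0=c_0e_4$. Accepted steps will have $v=0$ and $|w|\le\frac12$, with the sign of $w$ chosen so that $w\xi_3\le0$. This preserves the conditions on the iterates.

If $w_k\to0$, then $\xi_3$ converges. Indeed, either it eventually keeps a strict sign and is monotone, or it reaches or crosses zero infinitely often and tends to zero.

### 5.2 Arbitrary Tangential Fractions and Bases

**Theorem 5.1.** *Let $\bar\sigma=\sup\sigma_k<1$ and suppose that (Z) fails. There is a run on problem (12) that satisfies the assumptions of Section 2.3, with $\nu_k=1$ and $K_1=\sqrt2$, and whose iterates tend to a feasible point while $\|g_k\|=1$ for all $k$.*

*Proof.* Let $\{r_k\}$ be admissible with $\sum D(\tau_k,r_k)<\infty$. Set

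$$\mu=\min\Big\{\frac{1-\bar\sigma}{11},\frac\zeta2\Big\},\quad A=\frac1{\alpha\mu^2},\quad M=36A^2,\quad N=\max\Big\{2+\beta_o,\frac4{1-\eta},\frac1{(\mu\delta_{\min})^2}\Big\}.$$

We first prescribe the penalty parameters and the infeasibilities. We then construct trials that realize them.

*The prescribed values.* Let $R_k$ be the largest integer power of $N$ not exceeding $\max\{1,r_k/M\}$. Then $R_{-1}=1$ and $r_k/(MN)\le R_k\le r_k$. Hence $\sum D(\tau_k,R_k)<\infty$. Divide the iterations into three types, and define $a_k$ as follows.

* Type I: $R_k>R_{k-1}$. Put $a_k=1/R_k$. Here $r_k>r_{k-1}$, so $MR_k\le r_k\le\tau_k^{-2}$ and $a_k\ge M\tau_k^2$.
* Type II: $R_k=R_{k-1}$ and $MNR_k\tau_k^2\le1$. Put $a_k=M\tau_k^2$.
* Type III: all other iterations. Put $a_k=0$.

In every case $a_k\le1/(NR_{k-1})$. Define $c_k=\sup_{j\ge k}4^{k-j}a_j$. Then

$$a_k\le c_k\le\frac1{NR_{k-1}},\qquad c_{k+1}\le4c_k.\tag{15}$$

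For type I it follows that $c_k=1/R_k$ and $c_{k+1}\le c_k/N$. Furthermore,

$$\sum_kR_kc_k^2\le\sum_k\sum_{j\ge k}16^{k-j}R_ja_j^2\le2\sum_jR_ja_j^2<\infty.\tag{16}$$

The last sum is finite because its type I terms are distinct negative powers of $N$, and its type II terms equal $M^2D(\tau_j,R_j)$.

Assume inductively that iteration $k$ begins with infeasibility $c_k$ and $\rho_{k-1}=R_{k-1}$. Every radius used will satisfy

$$c_k\le\sqrt{c_k}\le\mu\delta.\tag{17}$$

This holds for the first radius by (15) and the choice of $N$.

In every trial take $p=y=c_k$. Then $\|s^n\|=\sqrt2c_k\le2\mu\delta\le\zeta\delta$, and $s^n$ solves the linearized constraint exactly. Put $\hat\tau=\min\{\bar\sigma+2\mu,3\tau_k\}$. By (14), condition (2) holds if $c_k+T\ge\hat\tau\delta$. By (13),

$$Pred=T+\rho c_k^2,\qquad Ared=Pred-v^2-\rho w^4.$$

*The rejected trials.* Let

$$d_k=\max\Big\{\sqrt{c_k},\ \min\{\tau_k,(\tau_k/R_{k-1})^{1/3}\}\Big\}.$$

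While $\delta>Ad_k$, take $T=\hat\tau\delta$, $v=2\mu\delta$, and $w=\mu\delta$. Then $2\mu\delta\le\|s\|\le(\bar\sigma+7\mu)\delta\le\delta$, and the penalty parameter is unchanged. Since $R_{k-1}c_k^2\le c_k\le\mu^2\delta^2$,

$$Ared\le\delta\,(3\tau_k-3\mu^2\delta-R_{k-1}\mu^4\delta^3)<0.$$

The strict inequality holds because $\mu^2\delta>\min\{\tau_k,(\tau_k/R_{k-1})^{1/3}\}$. The trial is rejected. The next radius is at least $2\alpha\mu Ad_k\ge\sqrt{c_k}/\mu$, so (17) persists. After finitely many trials, $\delta\le Ad_k$.

*The accepted trial.* Now take $v=0$, $|w|=\sqrt{c_{k+1}}$, and

$$T_k=\begin{cases}-\frac12(R_k-\beta_o)c_k^2&\text{for type I},\\ R_kc_{k+1}^2/(1-\eta)&\text{for type II},\\ \hat\tau\delta+R_kc_{k+1}^2/(1-\eta)&\text{for type III}.\end{cases}$$

By (15) and (17), $|T_k|\le\hat\tau\delta+4c_k$ and $|w|\le\min\{\frac12,2\mu\delta\}$. Thus $\|s\|\le(\bar\sigma+11\mu)\delta\le\delta$.

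Condition (2) is clear for type III. For types I and II we have $c_k\ge M\tau_k^2$. Hence $d_k=\sqrt{c_k}$ and

$$\hat\tau\delta\le3A\tau_k\sqrt{c_k}\le c_k/2\le c_k+T_k.$$

For types II and III, $T_k\ge0$. So $\rho_k=R_k$ and $R_kw^4\le(1-\eta)Pred$, and the trial is accepted.

For type I, $R_k-\beta_o>R_{k-1}$. So (3) applies, and it gives exactly $\rho_k=R_k$. By (4), $R_kw^4\le R_kc_k^2/N^2\le(1-\eta)Pred$, and this trial is accepted too. The new infeasibility is $c_{k+1}$, which completes the induction.

*Convergence of the iterates.* For type III we have $R_k\tau_k^2>1/(MN)$. Therefore $\sqrt{c_k}\le R_k^{-1/2}\lesssim(\tau_k/R_k)^{1/3}$, and

$$\hat\tau\delta\le3A\tau_kd_k\lesssim\tau_k^{4/3}R_k^{-1/3}\lesssim D(\tau_k,R_k).$$

Together with (16), this gives $\sum|T_k|<\infty$, so $\xi_1$ converges. Also $c_k\to0$ by (16). Hence $\xi_3$ and $\xi_4=c_k-\xi_3^2$ converge. □

By Theorems 4.5 and 5.1, **when $\inf\nu_k>0$ and $\sup\sigma_k<1$, all runs satisfying (P1)-(P3) converge if and only if (Z) holds.**

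### 5.3 Vanishing Normal Fractions

The upper bounds in the next theorem can be arranged by multiplying the fractions by constants. This does not affect convergence of the series.

**Theorem 5.2.** *Let $\nu_k\le1/4$ and $\tau_k\le\zeta/8$ be nonincreasing, with $\sum\nu_k^2\tau_k^4<\infty$. There is a bounded infinite run on problem (12) that satisfies the assumptions of Section 2.3 and has $\|g_k\|=1$ for all $k$.*

*Proof.* Choose $\varepsilon\in(0,\frac16]$ such that

$$36\varepsilon^2/(1-\eta)+4\sqrt\varepsilon+\varepsilon\le\min\{\delta_{\min},\alpha\}.$$

Put $a_k=\varepsilon\tau_k^2$, $L=512/\varepsilon$, and $c_0=4a_0$. We maintain $a_k\le c_k\le1$. Every trial will have $T\ge0$, so $\rho_k=1$ throughout. In every trial take

$$y=2\nu_k\min\{c_k,\zeta\delta\},\qquad p=\min\{4\tau_k\delta,Lc_k\}.$$

Both numbers are at most $\zeta\delta/2$, and (A3) holds with $K_1=L+1$. Since $y\le c_k/2$,

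$$3\nu_kc_k\min\{c_k,\zeta\delta\}\le V\le4\nu_kc_k\delta.$$

Because $\|\nabla C_k\|\le\sqrt2$, the normal Cauchy decrease is at most $\min\{c_k^2,2\sqrt2c_k\zeta\delta\}$. So (1) holds. By (14), condition (2) holds if $p+T\ge4\tau_k\delta$.

A trial can be made to fail whenever $\delta>128\nu_kc_k$. Take $T=4\tau_k\delta-p$, $v=\delta/4$, and $w=0$. Then $\delta/4\le\|s\|=(T^2+v^2+y^2)^{1/2}\le\delta$. If $T>0$, then $\delta>Lc_k/(4\tau_k)\ge128\tau_k$. Thus $T\le\delta^2/32$ in all cases, and

$$Ared\le\delta^2/32-\delta^2/16+4\nu_kc_k\delta<0.$$

We use two kinds of iteration.

*Slow iterations, where $c_k\ge2a_k$.* Reject trials until $\delta\le128\nu_kc_k$. Then $p=4\tau_k\delta$, and we may take $T=v=w=0$. We have $Ared=Pred$, so the trial is accepted. Moreover,

$$\max\{\tfrac12,1-256\nu_k^2\}\,c_k\le c_{k+1}\le c_k.$$

*Refilling iterations, where $c_k<2a_k$.* Here $\nu_kc_k\le\tau_k$, so we can reject trials until $\delta\le128\tau_k$ for the first time. Then $p=4\tau_k\delta$ and $\delta\ge\tau_k\min\{\delta_{\min},\alpha\}$. Take

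$$v=0,\qquad|w|=2\sqrt{a_k},\qquad T=36a_k^2/(1-\eta).$$

The choice of $\varepsilon$ gives $\|s\|\le\delta$. We have $4a_k\le c_{k+1}\le6a_k$ and $Pred-Ared\le c_{k+1}^2\le(1-\eta)Pred$. So the trial is accepted.

Both kinds preserve $a_{k+1}\le c_{k+1}\le1$. Between consecutive refilling iterations $k<k'$, the infeasibility is more than halved. Hence $256\sum_{k<j<k'}\nu_j^2\ge\frac12$, and by monotonicity

$$a_{k'}^2\le512\sum_{k<j<k'}\nu_j^2a_j^2.$$

It follows that $\sum T_k<\infty$. So $\xi_1$ converges and the run is bounded. □

## 6 CONSEQUENCES AND COMPLEMENTS

### 6.1 Closed Forms of the Condition

**Corollary 6.1.** *Put $m_k=\min_{j\le k}\tau_j$.*

*(a) Condition (Z) implies $\sum\tau_k^4=\infty$ and $\sum\tau_k^{4/3}m_k^{2/3}=\infty$. It is implied by $\sum\min\{\tau_k^4,\tau_k^{4/3}m_k^{2/3}\}=\infty$. For nonincreasing $\{\tau_k\}$, it is equivalent to $\sum\tau_k^4=\infty$.*

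*(b) Suppose that $\tau_k\ge\bar\tau>0$ on an infinite set of iterations with bounded gaps. Then (Z) is equivalent to $\sum m_k^{2/3}=\infty$.*

*(c) Let $\sigma_k$ be constant, $b\ge0$, and $0\le\theta<1$. Let $G$ be a set whose number of elements in $[2^i,2^{i+1})$ lies between two positive multiples of $2^{\theta i}$ for large $i$. Put $\kappa_k=1$ on $G$ and $\kappa_k=(k+1)^b$ elsewhere. Then (Z) is equivalent to*

$$b\le\max\Big\{\frac{3\theta}2,\ \frac{1+3\theta}4\Big\}.$$

*Proof.* (a) The sequences $r_k=1$ and $r_k=m_k^{-2}$ are admissible, and every admissible sequence lies between them.

(b) Necessity follows from (a), since $\tau_k\le1$. On the given set, the terms of the sufficient series in (a) are at least $\bar\tau^4m_k^{2/3}$. Since $\{m_k\}$ is monotone and the gaps are bounded, their sum diverges with $\sum m_k^{2/3}$.

(c) Let $\{r_k\}$ be admissible. On $G$, the term $D(\tau_k,r_k)$ is comparable to $r_k^{-1/3}$. Outside $G$ we have $\tau_k=m_k$, so the term equals $r_k\tau_k^4$. Put $Y_i=2^{-3\theta i}r_{2^{i+1}}$. The indices of $G$ in $[2^i,2^{i+1})$ and the other indices in $[2^{i+1},2^{i+2})$ together contribute

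$$\gtrsim Y_i^{-1/3}+2^{(1+3\theta-4b)i}Y_i.$$

If $b\le3\theta/2$, then $Y_i\lesssim1$. If $b\le(1+3\theta)/4$, the displayed expression is at least one. In either case the series diverges.

Otherwise choose $u$ with $3\theta<u<\min\{2b,4b-1\}$. Put $r_k=(k+1)^u$ outside $G$ and $r_k=r_{k-1}$ on $G$. This sequence is admissible and comparable to $k^u$. Its series is bounded by a multiple of $\sum_i2^{(\theta-u/3)i}+\sum_{k\ge1}k^{u-4b}$, which is finite. □

For $0<\theta<1/3$, part (c) shows that neither the necessary conditions nor the sufficient condition in (a) is exact. The intermediate sequences $\{r_k\}$ in (Z) are therefore needed.

Part (a) also shows that arbitrarily rare bad bases can destroy convergence. Given any indices $1\le k_1<k_2<\cdots$, put $\kappa_{k_i}=k_{i+1}^2$ and $\kappa_k=1$ elsewhere. Then $m_k\le k^{-2}$ for $k\ge k_1$, and (Z) fails.

### 6.2 Failure from an Open Set

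The runs of Section 5 use specially chosen steps. The spacer-step principle also fails with exact, orthogonal steps when the tangential component is occasionally omitted, which is the limiting case $\sigma_k=0$.

**Theorem 6.2.** *Let $f(x)=-\xi_1$ and $C(x)=\frac12(\|x\|^2-1)$ on $\Re^2$. Use zero multipliers, $H_k=0$, the minimum-norm solution of the normal subproblem, and the exact solution of the tangential subproblem. At iterations $4^i-1$ and $4^i$, $i\ge0$, put $s^t=0$ instead. There is $\varepsilon>0$ such that, from every $x_0$ with $0.6<\xi_1<0.8$ and $0<C(x_0)<\varepsilon$, the iterates tend to a feasible point that is not a first-order point.*

*Proof.* At an iterate with $C_k>0$, the normal step does not overshoot the linearized constraint. So $C(x_k+s)\ge\frac12\|s\|^2>0$. All iterates therefore lie outside the circle, each iteration ends by the argument of Lemma 4.2, and $\|s_k\|\le\sqrt{2c_{k+1}}$.

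Consider an iteration with $s^t=0$, $\xi_1\ge\frac12$, and $c_k\le\min\{\frac12,1-\eta,\zeta\delta_{\min}\}$. Its first trial is $s=-c_kx_k/\|x_k\|^2$. It has $T\le-c_k/4$, $V=c_k^2$, and $C(x_k+s)\le c_k^2/2$. By (4) the trial is accepted, and

$$\rho_k\ge\frac1{2c_k},\qquad c_{k+1}\le\frac{c_k^2}2.\tag{18}$$

Let $d_i=c_{4^i}$ and $u_i=4^{i+2}d_i$. Suppose that $u_i\le1$ and that (18) holds at $k=4^i$. For later $k$, the inequality $Ared_k\ge0$ gives

$$c_{k+1}^2\le c_k^2+2d_i\sqrt{2c_{k+1}}.$$

Let $\bar c$ be the maximum of $c_k$ over $4^i<k<4^{i+1}$. Summation gives $\bar c^2\le d_i^2/4+u_i\sqrt{\bar c/2}$. Considering the cases $\bar c<d_i$ and $\bar c\ge d_i$, we obtain $\bar c\le u_i^{2/3}$. Applying (18) at $k=4^{i+1}-1$ then gives

$$u_{i+1}\le4^{i+3}u_i^{4/3}.$$

The steps with $4^i\le k<4^{i+1}$ have total length at most $4^{i+1}\sqrt2\,u_i^{1/3}$.

Since $u_0\le8\varepsilon^2$, for small $\varepsilon$ we obtain by induction that $u_i\le512^{-i}u_0$. At each stage, the distance traveled is at most $\varepsilon+8\sqrt2\,u_0^{1/3}<0.1$ and the infeasibility is at most $\max\{\varepsilon,u_0^{2/3}\}$. This keeps the hypotheses of (18) valid.

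The iterates therefore tend to a feasible point with $0.5\le\xi_1\le0.9$. The only first-order points are $(\pm1,0)$. □

### 6.3 The Role of the Merit Function

The losses above come from the square in the penalty term. The next proof starts from the familiar boundedness of the penalty parameter for a nonsmooth merit function; compare Byrd, Gilbert, and Nocedal (2000)[1].

**Theorem 6.3.** *Assume (P1)-(P3) and $\inf\nu_k>0$. Replace the squared norms in $\Phi$ and $V$ by norms. Then every infinite run satisfies $\sum(c_k+\tau_k^2\chi_k^2)<\infty$. In particular, every run converges if $\sum\tau_k^2=\infty$.*

*Proof.* Inequality (6) is unchanged. The proof of Lemma 4.1 now gives $V\gtrsim\min\{c_k,\delta\}$, and $Pred\lesssim\rho z^2$ at a rejected trial. By (4), a rejected step has $z\ge c_k$ or $z\gtrsim1$. Thus $\delta\gtrsim c_k$ and $V\gtrsim c_k$ at all trials.

By (3) and (6), $\{\rho_k\}$ is bounded. Each increase is at least $\beta_o$, so the sequence is eventually constant.

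Put $\gamma=\tau_k\chi_k$. Combining $Pred\gtrsim c_k$ with (6) gives $Pred\gtrsim c_k+\gamma\min\{\gamma,\delta\}$. Every rejected step therefore has $z\gtrsim\gamma$, and $Pred_k\gtrsim c_k+\gamma^2$. Summing the actual reductions proves the claim. □

## 7 CONCLUDING REMARKS

With the normal fraction bounded below and the tangential fractions bounded away from one, condition (Z) determines exactly which fractions and condition numbers guarantee convergence of the DEM class. It differs from Zoutendijk's condition in two ways. A small infeasibility can cancel the predicted tangential decrease, which produces the term $r_k\tau_k^4$. A single poor step can also raise the penalty parameter to order $\tau_k^{-2}$ and so shorten all later steps, which produces the term $\tau_k^{4/3}r_k^{-1/3}$.

The criteria concern the worst run in the class and the lower limit of the residual. A particular implementation may converge under weaker conditions. We have not treated normal fractions that vanish non-monotonically, or a constant in (A3) that grows with the condition number of the basis.
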